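\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\title{Nearly Truthful Fair Division for Complement-Free Objectives\\ under Arbitrary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents want disjoint solutions over a common ground set, each with their own objective and downward-closed constraint. Round-Robin gives greedy submodular agents good guarantees under $p$-system constraints, but an agent can gain a factor of order $n$ by manipulating it. We limit such gains without money or randomness, and for arbitrary constraints. First, we give a one-pass posted-price protocol for submodular objectives, monotone or not, and more generally for XOS valuations. No agent can gain more than a factor $1+\delta$ by manipulating it, and everyone receives a $1/(1+\delta)$ fraction of their maximin share with $O(n/\delta)$ parts. Agents may use any approximation algorithm for their own problem with one extra knapsack constraint, and lose only its approximation factor. Second, our main result is a deterministic mechanism for all subadditive valuations that also bounds envy. It allocates every item, has incentive ratio $O(\rho)$, is $\Omega(1/\rho)$-EF1, and gives an $\Omega(1/\rho)$ fraction of the maximin share with $2n$ parts. Here $\rho=1$ for XOS agents and $\rho=\log^* n$ for all others. The mechanism rests on a market whose prices move by a constant in Euclidean norm when one agent changes their report, however many agents and items there are.
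\end{abstract}

\section{Introduction}

A procedure for sharing resources is more convincing when its participants have little reason to outsmart it. Amanatidis, Birmpas, Lazos, Leonardi and Reiffenh\"auser~\cite{source} study agents who maximize their own submodular objectives, under their own constraints, by taking turns to pick items. They show that a greedy agent with a $p$-system constraint does well, and obtains an $\Omega(1/p)$ fraction of their optimum if they have sufficiently many disjoint good solutions. They also show that an agent can sometimes beat the greedy policy by a factor $\Omega(n)$. The reason is that one unusual pick can send every other agent in a different direction. They close by asking what richer protocols can achieve, and whether subadditive objectives can be handled.

Some room for manipulation is unavoidable. Even for two additive agents, a deterministic truthful mechanism that allocates all items cannot guarantee a constant fraction of the maximin share~\cite{ABCM}. The natural measure is therefore the \emph{incentive ratio}, the largest factor by which an agent can gain by deviating. Without complement-freeness, no approximation of envy-freeness up to one item (EF1) is compatible with a finite ratio~\cite{TY}. For submodular valuations, the best ratio in the literature is the factor $n$ of Round-Robin~\cite{TY}. We show that the ratio can be made constant, or nearly so, throughout the complement-free hierarchy.

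\smallskip\noindent\textbf{Our Contribution.}
\begin{itemize}
\item \textbf{An almost truthful one-pass protocol.} For any $\gamma>0$, each agent is approached once and picks a set at posted prices. An XOS agent can always afford one out of any $\lceil(1+\gamma)n\rceil$ disjoint sets, and keeps an $\exp(-4/\gamma)$ fraction of the value they pick, whatever the others do (Theorem~\ref{thm:onepass}). The incentive ratio thus tends to $1$ as $\gamma$ grows. The robust-instance guarantee of~\cite{source} extends to all downward-closed constraints, with a loss that vanishes in the same limit.
\item \textbf{Bounded envy and bounded manipulation.} A single deterministic mechanism has constant incentive ratio, is $\Omega(1)$-EF1, and gives a constant fraction of the maximin share with $(1+\gamma)n$ parts for any fixed $\gamma>0$. This holds for every XOS agent, and so for every submodular agent under any downward-closed constraint (Theorem~\ref{thm:main}).
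\item \textbf{Subadditive objectives.} The same mechanism gives every subadditive agent these guarantees up to a factor $O(\log^* n)$, independently of the number of items. We know of no earlier deterministic, approximately EF1 mechanism for this class with a finite incentive ratio.
\end{itemize}
The protocol runs in polynomial time but does not bound envy. The mechanism is an existence result: its constants are large, and we make no claim about its running time.

\smallskip\noindent\textbf{Technical Challenges.}
Giving everyone an almost optimal bundle at common prices bounds envy. It bounds manipulation only if no agent can move those prices, and equilibria of approximate markets need not have this property. We let agents buy vectors, called \emph{claims}, in a market with a quadratic potential. Every set has a claim of norm at most $1$ for half of its value, even under a subadditive valuation (Lemma~\ref{lem:claim}), so one agent can shift the prices only by $O(1)$.

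Two obstacles remain. A single valuable item can have an arbitrarily high price, and a deviation can change which such items are on sale. We handle this with a law of demand for \emph{clipped} price changes (Lemma~\ref{lem:demand}). Also, the equilibrium consists of lotteries, whereas a deterministic mechanism must satisfy every agent in one outcome. We round it with a local lemma for random bids (Section~\ref{sec:round}). This is the only step that loses $\log^* n$.

\smallskip\noindent\textbf{Related Work.}
Round-Robin has incentive ratio $2$ for additive valuations~\cite{XL}. Tao and Yang~\cite{TY} extend this to subadditive cancelable valuations, prove the ratio $n$ for submodular ones, and give the lower bound $1.5$ for EF1 mechanisms. Constant ratios are known for divisible items in classical Fisher markets~\cite{CDTZZ}. Randomized mechanisms that are truthful in expectation give maximin share guarantees for additive agents~\cite{BFM,MTW}. Without incentives, a constant fraction of the maximin share was obtained for XOS valuations in~\cite{GHSSY}, and recently for subadditive ones in~\cite{FF,NPS26}, following a $\log^* n$ bound of Li and Sun~\cite{LS}.

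We borrow several ideas. The protocol lets agents take items from earlier agents, as in XOS auctions~\cite{DNS} and in~\cite{GHSSY}, and its potential is a scalar version of the moving barrier of~\cite{BSS}. Limiting the trade in expensive items is in the spirit of~\cite{CG}. Bidding a copy of the opposing bids goes back to~\cite{FFGL}, and its minimax form appears in~\cite{NPS24,LS}. Our choice of a good scale follows~\cite{DKL}, and amplification along a tower of scales is used in~\cite{LS}. Our counting argument follows the usual inductive proof of the Lov\'asz Local Lemma; see~\cite{HS} for related weighted versions. All of these ingredients are proved below in the form we need.

\section{Preliminaries}

There are $n\ge2$ agents and a finite set $M$ of items. A \emph{valuation} is a monotone function $v:2^M\to\R_+$ with $v(\emptyset)=0$ that is \emph{subadditive}, i.e., $v(S\cup T)\le v(S)+v(T)$. A \emph{clause} on $S$ is a vector $a\in\R_+^S$ with $a(T):=\sum_{e\in T}a_e\le v(T)$ for all $T\subseteq S$. The valuation is \emph{XOS} if every $S$ has a clause with $a(S)=v(S)$.

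In the model of~\cite{source}, an agent has a non-negative objective $f$ with $f(\emptyset)=0$ and a downward-closed family $\mathcal I\ni\emptyset$ of feasible sets. They use the best feasible subset of what they receive, so we work with
\[v(T)=\max\{f(S): S\subseteq T,\ S\in\mathcal I\}.\]
If $f$ is subadditive on disjoint sets, then $v$ is a valuation. If $f$ is submodular, monotone or not, then $v$ is XOS. To see this, order a feasible set $S$, and let $a_e$ be the positive part of the marginal value of $e$ with respect to its predecessors. Then $a(S)\ge f(S)$. By submodularity, the items of any $T\subseteq S$ with $a_e>0$ have $f$-value at least $a(T)$, so $a$ is a clause. Apply this to the best feasible subset of a given set.

Norms are Euclidean, and inequalities between vectors are coordinatewise. We write $p_S$ for the vector $p$ with its coordinates outside $S$ set to zero, and $\mathbf 1_S$ for the indicator vector of $S$. Let $N_0=1$ and $N_{r+1}=2^{N_r}$. Then $\log^* n$ is the least $k$ with $N_k\ge n$.

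\subsection{Fairness and Incentives}

The \emph{maximin share with $d$ parts}, $\MMS_i^d$, is the largest $t$ for which there are $d$ disjoint sets, each worth at least $t$ to agent $i$. For $d=n$ this is the feasible maximin share of~\cite{source}. If an agent has $d$ disjoint solutions within a factor $\beta$ of their optimum, then $\MMS_i^d$ is within that factor too. This is the kind of robustness to competition considered there.

An allocation $(A_1,\dots,A_n)$ is \emph{$c$-EF1 for agent $i$} if every non-empty $A_j$ contains an item $g$ with $v_i(A_i)\ge c\,v_i(A_j\setminus\{g\})$. A \emph{mechanism} maps reported valuations to an allocation. Its \emph{incentive ratio for agent $i$} is at most $\kappa$ if, whatever the others report, no report gives $i$ more than $\kappa$ times the value they get by reporting truthfully.

\section{The Effectiveness of Posted Prices for XOS Objectives}

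In our protocol, an agent may take items from earlier agents. The price of an item grows with the harm its loss would do to its holder. Fix $\gamma>0$, and put
\[x=2/\gamma,\qquad b_i=(1+x)^{-1}(1+x/n)^{-i}\quad(0\le i\le n).\]

\medskip\noindent\textbf{Protocol 1 (One-Pass Posted Prices).} For $i=1,\dots,n$:
\begin{enumerate}
\item Every earlier agent $j$ who picked a set has declared weights $w_j$ and still holds a set $A_j$. For these agents let $R_j=w_j(A_j)$, $s_j=R_j-b_i$, and $H=\sum_j R_j/s_j^2$.
\item Items held by nobody are free. An item $e\in A_j$ has price
\[\pi_e=w_j(e)\Big(\frac1{s_j}+\frac{n}{xHs_j^2}\Big).\]
\item Agent $i$ either passes, or picks a set $S$ with $\pi(S)\le1$ and declares non-negative weights $w_i$ on $S$ of total $1$. All of $S$ is transferred to $i$.
\end{enumerate}
Items held by nobody at the end go to agent $1$.

\medskip
Let $V_i=\max\{v_i(S):\pi(S)\le1\}$ at the prices that $i$ faces. Agent $i$ is \emph{$\alpha$-honest} if they pick a set with a clause $a$ of total at least $\alpha V_i$ and declare $a$, normalized to total $1$. They pass if $V_i=0$. An XOS agent can always be $1$-honest.

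\begin{theorem}\label{thm:onepass}
In Protocol 1, whatever the others do, an $\alpha$-honest agent $i$ obtains value at least
\[\alpha\exp(-4/\gamma)\,V_i\ \ge\ \alpha\exp(-4/\gamma)\,\MMS_i^{\lceil(1+\gamma)n\rceil}.\]
No behavior gives agent $i$ more than $V_i$.
\end{theorem}

\begin{proof}
The prices faced by $i$ are set before $i$ acts. Agent $1$ can afford everything, and any other agent ends up with a subset of their pick. This proves the last statement.

For the first, let $\Phi(b)=\sum_j R_j/(R_j-b)$, summed over the agents who have picked a set so far. We show by induction that after turn $i$,
\begin{equation}\label{eq:inv}
R_j>b_i\ \text{ for all these agents,}\qquad \Phi(b_i)\le i\,(1+1/x).
\end{equation}
At the start of turn $i$ we have $s_j>0$, so the prices are well defined. Since $b_{i-1}-b_i=xb_i/n$,
\begin{equation}\label{eq:shift}
\Phi(b_{i-1})-\Phi(b_i)=\sum_j\frac{R_j(b_{i-1}-b_i)}{(R_j-b_{i-1})s_j}\ \ge\ \frac{xb_iH}{n}.
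\end{equation}
Suppose $i$ picks $S$. Let $d_j=w_j(S\cap A_j)$, $\lambda=\sum_j d_j/s_j$, and $\mu=\sum_j d_j/s_j^2$. If $\mu=0$, no earlier agent loses weight. Otherwise, $\pi(S)\le1$ says that $\lambda+n\mu/(xH)\le1$. Hence $\lambda<1$, and $d_j<s_j$ for all $j$. The term of agent $j$ in $\Phi(b_i)$ equals $1+b_i/s_j$, so the transfer increases these terms by
\[b_i\sum_j\frac{d_j/s_j^2}{1-d_j/s_j}\ \le\ \frac{b_i\mu}{1-\lambda}\ \le\ \frac{xb_iH}{n}\]
in total, which is covered by~\eqref{eq:shift}. The new agent contributes $1/(1-b_i)\le1+1/x$. This proves~\eqref{eq:inv}.

Every agent therefore keeps weight more than $b_n\ge\exp(-2x)=\exp(-4/\gamma)$. An $\alpha$-honest agent declared a normalized clause, so they keep value at least $\alpha\exp(-4/\gamma)V_i$. Finally, the total price at turn $i$ is at most $\Phi(b_i)+n/x\le n(1+2/x)=(1+\gamma)n$. So one of any $\lceil(1+\gamma)n\rceil$ disjoint sets is affordable.
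\end{proof}

\subsection{Implications for Constrained Fair Division}

Simulating $1$-honest agents with $\gamma=4/\ln(1+\delta)$ gives the following.

\begin{corollary}
For every $\delta\in(0,1]$ there is a deterministic mechanism for XOS valuations that allocates all items, has incentive ratio at most $1+\delta$, and gives each truthful agent at least $\MMS_i^{d}/(1+\delta)$, where $d=O(n/\delta)$.
\end{corollary}

A submodular agent only has to solve their own problem once, with the extra knapsack constraint $\pi(S)\le1$. By the construction of clauses in Section 2, any $\alpha$-approximate solution makes them $\alpha$-honest. For a $p$-system and one knapsack constraint, polynomial-time algorithms with $\alpha=\Omega(1/p)$ are known for monotone~\cite{BV} and non-monotone~\cite{FHK} objectives. For fixed $\gamma$, this gives an $\Omega(1/p)$ share guarantee, as on the robust instances of~\cite{source}, and no deviation now gains more than a factor $O(p)$.

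\section{Bounding Envy via Stable Prices}\label{sec:market}

Protocol 1 favors early agents, and the others may envy them greatly. Our main theorem removes this asymmetry and covers all subadditive valuations. Let $\rho(v)=1$ if $v$ is XOS and $\rho(v)=\log^* n$ otherwise, and write $\rho_i=\rho(v_i)$.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic mechanism for subadditive valuations that allocates all items and has the following properties. For every agent $i$ who reports truthfully, whatever the others report:
\begin{enumerate}
\item[(a)] no other report gives $i$ a bundle worth more than $C\rho_i\,v_i(A_i)$;
\item[(b)] the allocation is $1/(C\rho_i)$-EF1 for $i$;
\item[(c)] there is a set of at most $i-1$ items such that any disjoint sets $S_1,\dots,S_r$ avoiding it satisfy $\sum_{k=1}^r v_i(S_k)\le C\rho_i\,(n+r)\,v_i(A_i)$.
\end{enumerate}
\end{theorem}

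For $r=1$, part (c) is the analog of the benchmark $\mathrm{OPT}_i^-/n$ of~\cite{source}. Among any $d\ge n$ disjoint sets, at least $d-i+1$ avoid the exceptional items, which gives the following.

\begin{corollary}\label{cor:mms}
For all $\gamma>0$ simultaneously, a truthful agent $i$ receives at least
\[\frac{\gamma}{(1+\gamma)C\rho_i}\,\MMS_i^{\lceil(1+\gamma)n\rceil},\qquad\text{and also at least}\qquad\frac{n-i+1}{2nC\rho_i}\,\MMS_i^{n}.\]
\end{corollary}

\subsection{A Market for Claims}

Throughout, $\eps=1/36000$. For a price vector $p$, let $\bar p_e=\min(p_e,24)$.

\begin{definition}
Let $t>0$. A vector $y\in\R_+^M$ is a \emph{$t$-claim} for $v$ if for every $p\in\R_+^M$ there is a set $S$ with $v(S)\ge t$ and $\|p_S\|\le\ip yp$.
\end{definition}

The $t$-claims form a closed convex set, since each $p$ imposes one linear inequality. The set $S$ can always be taken inside the support of $y$: raising $p$ elsewhere does not change $\ip yp$.

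Let $M'\subseteq M$ be the set of items on sale. An agent with valuation $v$ has three kinds of \emph{options} $(t,y)$:
\begin{itemize}
\item \emph{bulk}: $t$ is a positive value taken by $v$, and $y$ is a $t$-claim supported on $M'$;
\item \emph{single}: $t=v(\{e\})>0$ and $y=\frac12\mathbf 1_{\{e\}}$ for some $e\in M'$;
\item \emph{null}: $y=0$, and $t$ is one seventh of the least positive value of $v$ on $2^M$ (or $1$ if $v\equiv0$).
\end{itemize}
At prices $p\in\R_+^{M'}$, an option has utility $\ln t-\ip yp$. Define the agent's \emph{level} $\ell(p)>0$ by letting $\ln\ell(p)$ be the supremum of these utilities. An option is \emph{demanded} if it attains the supremum.

\begin{definition}
An \emph{equilibrium} on $M'$ consists of prices $p\in\R_+^{M'}$ and, for each agent $j$, a finitely supported lottery over demanded options. The means $y_j$ of the vectors in these lotteries must satisfy $\sum_j y_j=\eps\bar p$.
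\end{definition}

Two subsets of $M$ are \emph{adjacent} if each has at most one item that the other lacks. The next three lemmas are proved in Section~\ref{sec:proofs}, and the rounding theorem in Section~\ref{sec:round}.

\begin{lemma}\label{lem:exist}
An equilibrium exists for every $M'$ and every profile of valuations.
\end{lemma}

\begin{lemma}\label{lem:cost}
At any prices $p$, every $S\subseteq M'$ with $\|p_S\|\le1$ has $v(S)\le6\ell(p)$. Every demanded bulk option has $\ip yp<12$. Consequently, every demanded option has $\ip y{\bar p}\le12$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
Let $p$ and $q$ be equilibrium prices on adjacent sets $M'$ and $M''$, for profiles that differ in at most one valuation. Then $\|(\bar p-\bar q)_{M'\cap M''}\|\le1000$.
\end{lemma}

\begin{theorem}[Rounding]\label{thm:round}
Let $J$ be a set of at most $n$ agents, and for $j\in J$ let $y_j$ be a $t_j$-claim for $v_j$ supported on $M'$. Suppose that $P\in\R_+^{M'}$ satisfies $P\ge\sum_{j\in J}y_j$ and $\ip{y_j}P\le1/3000$ for all $j\in J$. Then there are disjoint sets $B_j\subseteq M'$ with $v_j(B_j)\ge t_j/(4\rho_j)$ and $\|P_{B_j}\|\le1$.
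\end{theorem}

We also use a simple \emph{splitting fact}. For any vector $p$, a set $S$ can be partitioned into at most $2\|p_S\|^2+1$ parts $T$, each of which is a singleton or has $\|p_T\|\le1$. Start from singletons, and merge two parts whenever their union has $\|p_T\|\le1$. At the end, any two parts have squared norms adding up to more than $1$.

\subsection{The Mechanism}

We assume $|M|>n$, adding dummy items that all reports ignore if necessary. All choices below are made by an arbitrary fixed rule.

\medskip\noindent\textbf{Mechanism 2 (Stable Prices).}
\begin{enumerate}
\item For $j=1,\dots,n$, agent $j$ receives their most valuable remaining item $g_j$, with ties broken by index. Let $M'$ be the set of the other items.
\item Find an equilibrium on $M'$, with prices $p$, means $y_j$ and levels $\ell_j=\ell_j(p)$. Let $J$ be the set of agents whose lotteries use only bulk options.
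\item Apply Theorem~\ref{thm:round} with $t_j=\ell_j$ and $P=\eps\bar p$. Each $j\in J$ receives $B_j$.
\item Give each remaining item, in turn, to an agent for whom the sum of $\bar p_e^2$ over the items received in this step is currently smallest.
\end{enumerate}

Step 3 is well defined. A demanded option has $t\ge\ell_j$, so for $j\in J$ the mean $y_j$ is an $\ell_j$-claim. By Lemma~\ref{lem:cost}, $\ip{y_j}P\le12\eps=1/3000$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $C=200/\eps^2$. We first show that all bundles are cheap, and then that no cheap set is much better than a truthful agent's bundle.

By Lemma~\ref{lem:cost}, $\|\bar p\|^2=\sum_j\ip{y_j}{\bar p}/\eps\le12n/\eps$. So Step 4 gives each agent items whose $\bar p_e^2$ add up to at most $12/\eps+24^2$. Step 3 contributes at most $1/\eps^2$. Thus, for any reports,
\begin{equation}\label{eq:cheap}
\|\bar p_{A_j\setminus\{g_j\}}\|^2\le2/\eps^2\qquad\text{for all }j.
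\end{equation}

Now let $i$ be truthful. Every item outside $\{g_1,\dots,g_{i-1}\}$ is worth at most $v_i(\{g_i\})$ to them. Let $\tau$ be the largest value to $i$ of a set $S\subseteq M'$ that is a singleton or has $\|p_S\|\le1$. By Lemma~\ref{lem:cost}, $\tau\le\max\{6\ell_i,v_i(\{g_i\})\}$. We claim that $\tau\le24\rho_i\,v_i(A_i)$. There are three cases.
\begin{itemize}
\item If $i\in J$, then $v_i(B_i)\ge\ell_i/(4\rho_i)$.
\item If $i$ demands a single option, then $\ell_i\le v_i(\{g_i\})$.
\item If $i$ demands the null option, then $6\ell_i$ is below every positive value of $v_i$, so $\tau\le v_i(\{g_i\})$.
\end{itemize}
The claim follows in each case. Since $\|\bar p_T\|\le1$ implies $\bar p_T=p_T$, the splitting fact for $\bar p$ gives
\begin{equation}\label{eq:afford}
v_i(S)\le24\rho_i\big(2\|\bar p_S\|^2+1\big)\,v_i(A_i)\qquad\text{for all }S\subseteq M'.
\end{equation}

Part (b) follows from~\eqref{eq:cheap} and~\eqref{eq:afford}. For (c), take the set $\{g_1,\dots,g_{i-1}\}$. The sets $S_k$ contain at most $n$ items outside $M'$ in total, each worth at most $v_i(A_i)$. Summing~\eqref{eq:afford} over the sets $S_k\cap M'$ gives
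\[\sum_k v_i(S_k)\le\big(n+24\rho_i(24n/\eps+r)\big)v_i(A_i)\le C\rho_i(n+r)\,v_i(A_i).\]

For (a), let $i$ misreport. Denote by $g_i'$, $M''$, $q$ and $A_i'$ the resulting first item, set on sale, prices and bundle. The picks $g_1,\dots,g_{i-1}$ are unchanged, so after the pick of $i$ the remaining sets in the two runs are adjacent. Each later pick preserves this. Indeed, suppose the sets are $X\cup\{e\}$ and $X\cup\{e'\}$ with $e\ne e'$. If the next agent's favorite item in their union lies in $X$, it is picked in both runs. If it is $e$, say, then $X$ remains in one run, and $X\cup\{e'\}$ minus one item remains in the other. Hence $M'$ and $M''$ are adjacent.

Let $S=(A_i'\setminus\{g_i'\})\cap M'$. By~\eqref{eq:cheap} for the second run and Lemma~\ref{lem:stable},
\[\|\bar p_S\|\le\|\bar q_S\|+1000\le2/\eps.\]
Outside $S$, the bundle $A_i'$ contains only $g_i'$ and at most one item of $M''\setminus M'$. Neither is among $g_1,\dots,g_{i-1}$. By~\eqref{eq:afford},
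\[v_i(A_i')\le\big(2+24\rho_i(8/\eps^2+1)\big)v_i(A_i)\le C\rho_i\,v_i(A_i).\qedhere\]
\end{proof}

\subsection{Existence and Stability of Equilibria}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $F_j$ be the set of pairs $(w,y)\in\R\times\R_+^{M'}$ for which some lottery over the options of $j$ has mean $\ln t$ equal to $w$ and mean vector at most $y$. This set is convex.

It is also closed. The options form finitely many closed convex classes, each with a fixed $t$, so one option per class suffices. Given a convergent sequence in $F_j$, pass to a subsequence on which the class probabilities converge. In classes with positive limit probability, the vectors are bounded and have a convergent subsequence. The other classes can be dropped, because vectors are non-negative.

With $Y=\sum_jy_j$, consider the program
\[\text{maximize }\ \sum_jw_j-\frac{\|Y\|^2}{2\eps}\quad\text{ subject to }\ (w_j,y_j)\in F_j,\quad Y_e\le24\eps\ \ (e\in M').\]
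The feasible region is compact and convex, and the null options satisfy the last constraints strictly. So there are an optimum and Lagrange multipliers $\mu\ge0$, with $\mu_e=0$ whenever $Y_e<24\eps$. By first-order optimality, each $(w_j,y_j)$ maximizes $w-\ip yp$ over $F_j$, where $p=Y/\eps+\mu$. Hence the corresponding lottery uses only demanded options. Its mean vector equals $y_j$, as otherwise lowering $y_j$ would improve the objective. Finally, $\bar p=Y/\eps$.
\end{proof}

The bound on costs needs short claims. This is where subadditivity enters.

\begin{lemma}\label{lem:claim}
If $v(B)>0$, there is a $(v(B)/2)$-claim $y$ supported on $B$ with $\|y\|\le1$.
\end{lemma}

\begin{proof}
For $p\in\R_+^B$, let $c(p)=\min\{\|p_S\|:S\subseteq B,\ v(S)\ge v(B)/2\}$. The set $\mathcal P=\{p:c(p)\ge1\}$ contains $\mathbf 1_B$. Take $p,q\in\mathcal P$. One of $S=\{e\in B:p_e\le q_e\}$ and $B\setminus S$ is worth at least $v(B)/2$. In the first case $\ip pq\ge\|p_S\|^2\ge1$, and in the second $\ip pq\ge\|q_{B\setminus S}\|^2\ge1$.

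By bilinearity, $\ip pq\ge1$ on the closed convex hull of $\mathcal P$. The point $z$ of minimum norm in this hull therefore has $\|z\|\ge1$, and it satisfies $\ip zp\ge\|z\|^2$ for all $p\in\mathcal P$. Put $y=z/\|z\|^2$. Then $\|y\|\le1$, and $\ip yp\ge c(p)$ for all $p$ by homogeneity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Write $\ell=\ell(p)$. If $\|p_S\|\le1$ and $v(S)>0$, Lemma~\ref{lem:claim} gives a bulk option with $t\ge v(S)/2$ and $\ip yp\le1$. (A claim remains a claim when $t$ is rounded up to a value of $v$.) So $v(S)\le2\exp(1)\ell\le6\ell$.

Let $(t,y)$ be a demanded bulk option and $c=\ip yp$, so that $t=\ell\exp(c)$. Suppose that $c\ge12$. Choose $S\subseteq M'$ with $v(S)\ge t$ and $\|p_S\|\le c$, and apply the splitting fact. Because of the single options, a singleton $\{e\}\subseteq S$ is worth at most $\ell\exp(p_e/2)\le\ell\exp(c/2)$. Any other part is worth at most $6\ell\le\ell\exp(c/2)$. Hence $\exp(c/2)\le2c^2+1$, which is false for $c\ge12$.

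For the last statement, a single option has $\ip y{\bar p}\le24/2$.
\end{proof}

Now compare prices $p$ on $M'$ with prices $q$ on $M''$, treating items that are not on sale as having infinite price. Let $\clip_L(s)=\max\{-L,\min\{s,L\}\}$ and $d_e=\clip_{24}(q_e-p_e)$, with $d_e=0$ if both prices are infinite.

\begin{lemma}[Clipped law of demand]\label{lem:demand}
If an agent demands $(t,y)$ at $p$ and $(t',z)$ at $q$, under the same valuation, then $\ip{y-z}d\ge0$.
\end{lemma}

\begin{proof}
Let $\Delta=\ln\ell(p)-\ln\ell(q)$. We show that $\ip yd\ge\clip_{12}(\Delta)$. Exchanging the two markets gives $\ip zd\le\clip_{12}(\Delta)$, and the lemma follows.

On $M'$ we have $d\ge-\bar p$, so $\ip yd\ge-12$ by Lemma~\ref{lem:cost}. It remains to prove that $\ip yd<12$ implies $\ip yd\ge\Delta$. For this, it suffices to find an option $(t,y')$ on $M''$ with
\begin{equation}\label{eq:switch}
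\ip{y'}q\le\ip y{p+d},
\end{equation}
since then $\ln\ell(q)\ge\ln\ell(p)-\ip yd$. Let $D=\{e\in M':d_e=24\}$. Every $e\in M'\setminus D$ lies in $M''$ and has $q_e\le p_e+d_e$. If the option is null or single, then $\ip yd<12$ means that $y$ vanishes on $D$, and $y'=y$ works.

For a bulk option, let $\sigma=y(D)$ and $a=\ip{y_{M'\setminus D}}q$. By Lemma~\ref{lem:cost},
\[a+24\sigma\le\ip y{p+d}<24.\]
So $\sigma<1$ and $a/(1-\sigma)\le24$. The vector $y'=y_{M'\setminus D}/(1-\sigma)$ satisfies~\eqref{eq:switch}, because
\[\frac a{1-\sigma}=a+\sigma\cdot\frac a{1-\sigma}\le a+24\sigma.\]
To see that $y'$ is a $t$-claim, take any $u\in\R_+^M$ and any $\lambda>\ip{y'}u$. Let $u'$ equal $\lambda$ on $D$ and $u$ elsewhere. As $y$ is a $t$-claim, some $S$ with $v(S)\ge t$ has
\[\|u'_S\|\le\ip y{u'}=(1-\sigma)\ip{y'}u+\sigma\lambda<\lambda.\]
So $S$ avoids $D$, and $\|u_S\|<\lambda$. There are finitely many sets, so we may let $\lambda$ decrease to $\ip{y'}u$.
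\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $y_j$ and $z_j$ be the means in the two equilibria, with sums $Y$ and $Z$. By Lemma~\ref{lem:demand}, $\ip{y_j-z_j}d\ge0$ for every agent whose valuation is unchanged. For the exceptional agent $i$, Lemma~\ref{lem:cost} gives $\ip{y_i-z_i}d\ge-\ip{y_i}{\bar p}-\ip{z_i}{\bar q}\ge-24$. Thus $\ip{Y-Z}d\ge-24$.

For $e\in M'\cap M''$, the number $\bar q_e-\bar p_e$ lies between $0$ and $d_e$. Hence
\[(Y_e-Z_e)d_e=\eps(\bar p_e-\bar q_e)d_e\le-\eps(\bar p_e-\bar q_e)^2.\]
At most two items are on sale in exactly one market, and each contributes at most $24^2\eps$ to $\ip{Y-Z}d$. Therefore $\|(\bar p-\bar q)_{M'\cap M''}\|^2\le24/\eps+2\cdot24^2<10^6$.
\end{proof}

\section{Dealing With Indivisibility}\label{sec:round}

We now prove Theorem~\ref{thm:round}. All sets and vectors in this section live on $M'$. Each agent will draw a random vector of bids, and win the items on which they outbid $P$ and all other agents combined. To make everyone succeed at once, we need bids whose success degrades gradually as the opposition grows.

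\begin{definition}
A \emph{$t$-guard} for $v$ with \emph{footprint} $z$ is a finitely supported random pair $(\xi,\phi)$. Here $\xi\in\R_+^{M'}$, and $\phi:\R_+^{M'}\to[0,1]$ is non-increasing with $\phi(0)=1$. For all $Q,R\in\R_+^{M'}$ we require:
\begin{enumerate}
\item[(G1)] $\phi(Q)>0$ implies $v(\{e:\xi_e>Q_e\})\ge t$;
\item[(G2)] $\E\xi\le z$;
\item[(G3)] $\E[\phi(Q)-\phi(Q+R)]\le\ip zR+1/(32n)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:guard}
Let $v(B)>0$ and let $a$ be a strictly positive vector. There is a $v(B)/(4\rho(v))$-guard whose footprint $z$ satisfies $\ip za\le17\|a_B\|$.
\end{lemma}

We first derive the theorem from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
\emph{From claims to guards.} Let $\mathcal Z_j$ be the set of footprints of $t_j/(4\rho_j)$-guards for $v_j$. It is closed upwards, and it is convex because guards can be mixed. For every strictly positive $a$, the claim $y_j$ provides a set $B$ with $v_j(B)\ge t_j$ and $\|a_B\|\le\ip{y_j}a$. By Lemma~\ref{lem:guard}, some $z\in\mathcal Z_j$ has $\ip za\le\ip{17y_j}a$.

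It follows that $17y_j$ lies in the closure of $\mathcal Z_j$. Otherwise, some $a$ would satisfy $\ip{17y_j}a<\inf_{z\in\mathcal Z_j}\ip za$. This $a$ is non-negative by upward closure, and a small increase makes it strictly positive while preserving the inequality.

Since $(2\cdot17+4\cdot17^2)/3000<0.4$, we can choose guards $(\xi_j,\phi_j)$ with footprints $z_j$ so close to $17y_j$ that
\begin{equation}\label{eq:load}
2\ip{z_j}P+4\sum_{l\ne j}\ip{z_j}{z_l}\le0.4\qquad\text{for all }j\in J.
\end{equation}

\emph{A local lemma.} Draw the guards independently. For $I\subseteq J$ and $l\in I$, put
\[F_l^I=\big(1-\ip{\xi_l}P\big)_+\cdot\phi_l\Big(P+\sum_{k\in I\setminus\{l\}}\xi_k\Big),\qquad W_I=\prod_{l\in I}F_l^I,\qquad Z(I)=\E W_I,\]
where $s_+=\max(s,0)$. Each $F_l^I$ lies in $[0,1]$ and is non-increasing in $I$. We prove by induction on $|I|$ that $Z(I+j)\ge Z(I)/2$ for all $j\notin I$, where $I+j=I\cup\{j\}$ and $I-l=I\setminus\{l\}$.

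For $l\in I$, monotonicity gives $W_I\le\prod_{k\in I-l}F_k^I\le W_{I-l}$. Changing the factors one at a time, we get
\[W_I-W_{I+j}\le(1-F_j^{I+j})\,W_I+\sum_{l\in I}(F_l^I-F_l^{I+j})\,W_{I-l}.\]
The product $W_{I-l}$ does not depend on the guards of $l$ and $j$. Averaging over the guard of $l$ with (G3), and then over that of $j$ with (G2), shows that the term of $l$ has expectation at most $(\ip{z_l}{z_j}+\frac1{32n})Z(I-l)$.

For the first term, average over the guard of $j$, using (G2) and (G3) with $Q=0$. This bounds $1-F_j^{I+j}$, in conditional expectation, by
\[2\ip{z_j}P+\frac1{32n}+\sum_{l\in I}\ip{z_j}{\xi_l}.\]
Since $W_I\le W_{I-l}$, we have $\E[\ip{z_j}{\xi_l}W_I]\le\ip{z_j}{z_l}Z(I-l)$. By induction, $Z(I-l)\le2Z(I)$. Altogether,
\[Z(I)-Z(I+j)\le Z(I)\Big(2\ip{z_j}P+4\sum_{l\in I}\ip{z_j}{z_l}+\frac{2|I|+1}{32n}\Big)\le\frac{Z(I)}2,\]
by~\eqref{eq:load} and $|I|<n$. This completes the induction.

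As $Z(\emptyset)=1$, some outcome has $W_J>0$. In that outcome, let
\[B_j=\Big\{e:\xi_{j,e}>P_e+\sum_{l\in J\setminus\{j\}}\xi_{l,e}\Big\}.\]
These sets are disjoint. They have the required values by (G1), and $\|P_{B_j}\|^2\le\ip{\xi_j}P<1$.
\end{proof}

It remains to construct the guards. We start from bids that win with constant probability.

\begin{lemma}\label{lem:mirror}
Let $T\ne\emptyset$, and let $\mathcal U$ be an upward-closed family of subsets of $T$ that contains $S$ or $T\setminus S$ for every $S\subseteq T$. There are a finitely supported random vector $\zeta\ge0$ and a vector $u\ge\E\zeta$, both vanishing outside $T$, with $\|u\|\le2$ and
\[\Pr\big[\{e\in T:\zeta_e\ge Q_e\}\in\mathcal U\big]\ge1/4\qquad\text{for all }Q\ge0\text{ with }\ip uQ\le1/4.\]
\end{lemma}

\begin{proof}
Say that $\zeta$ \emph{beats} $Q$ if the displayed event holds. Let $h=1/(4\sqrt{|T|})$ and $\Gamma=\{0,h,\dots,|T|h\}^T$. Consider the zero-sum game in which two players choose independent random vectors $\zeta,Q\in\Gamma$, the first subject to $\|\E\zeta\|\le1$. The first player receives
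\[\Pr[\zeta\text{ beats }Q]+\tfrac12\ip{\E\zeta}{\E Q}.\]
Against any distribution of $Q$, the first player can get $1/2$. If $s=\|\E Q\|\le1$, they use the same distribution. Of any two vectors, at least one beats the other, so they win with probability at least $1/2$. If $s>1$, they use that distribution with probability $1/s$ and bid zero otherwise, which makes the second term $s/2$.

The strategy sets are compact and convex, and the payoff is bilinear. By the minimax theorem, a single $\zeta$ satisfies $\Pr[\zeta\text{ beats }Q]\ge(1-\ip{\E\zeta}Q)/2$ for all $Q\in\Gamma$.

Put $u=\E\zeta+\mathbf 1_T/\sqrt{|T|}$. If $\ip uQ\le1/4$, then $Q_e\le|T|h$ on $T$, so $Q$ can be rounded up on $T$ to some $Q'\in\Gamma$. We have $\ip{\E\zeta}{Q'}\le1/4+h\sqrt{|T|}=1/2$, and beating $Q'$ implies beating $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
Suppose first that $v$ is XOS. Take a clause on $B$ of total $v(B)$, and let $u_e^2$ be its entries divided by $v(B)$, so that $\|u\|=1$. Use $\xi=z=2u$ and $\phi(Q)=(1-\ip uQ)_+$. If $\phi(Q)>0$, the items with $Q_e\ge2u_e$ have $\sum u_e^2\le\ip uQ/2<1/2$. The other items are therefore worth at least $v(B)/2$. Properties (G2) and (G3) are immediate, and $\ip za\le2\|a_B\|$.

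In general, scale $a$ so that $\|a_B\|=1$. Let $k=\log^* n$, $t=v(B)/(4k)$, and
\[V_r=\max\{v(X):X\subseteq B,\ \|a_X\|\le1/N_r\},\]
so that $V_0=v(B)$. One of the following holds.
\begin{itemize}
\item \emph{Case 1:} $V_k\ge v(B)/2$. We set $r=k$.
\item \emph{Case 2:} $V_r-V_{r+1}\ge2t$ for some $r<k$.
\end{itemize}
Let $T$ attain $V_r$, and write $N=N_r$. In Case 1, let $\mathcal U=\{W\subseteq T:v(W)\ge t\}$. In Case 2, put $\Lambda=2N_{r+1}^2=2\cdot4^N\le8^N$ and
\[\mathcal U=\{W\subseteq T:v(W\setminus X)\ge t\text{ for all }X\subseteq T\text{ with }\|a_X\|^2\le1/\Lambda\}.\]
Both families satisfy the hypothesis of Lemma~\ref{lem:mirror}. In Case 1, this follows from $v(T)\ge2t$. In Case 2, suppose that neither $W$ nor $T\setminus W$ is in $\mathcal U$, as witnessed by $X_1$ and $X_2$. Then $\|a_{X_1\cup X_2}\|\le1/N_{r+1}$, so $v(T)<2t+V_{r+1}\le V_r$, a contradiction.

Take $\zeta$ and $u$ from Lemma~\ref{lem:mirror}, draw $8N$ independent copies of $\zeta$, and set
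\[\xi=a_T+\zeta^1+\dots+\zeta^{8N},\qquad z=a_T+8Nu.\]
Then (G2) holds, and $\ip za\le\|a_T\|^2+16N\|a_T\|\le17$. Let $\mathcal E(Q)$ be the event that some copy beats $Q$. The event $\mathcal E(0)$ always holds. If $\ip uQ\le1/4$, then $\mathcal E(Q)$ fails with probability at most $(3/4)^{8N}\le8^{-N}$.

We next define a non-increasing function $\psi$ with values in $[0,1]$. It will equal $1$ on $\mathcal E(Q)$, will be positive only if $v(\{e:\xi_e>Q_e\})\ge t$, and will satisfy
\begin{equation}\label{eq:psi}
\E[\psi(Q)-\psi(Q+R)]\le\ip{a_T}R+\frac1{32n}\qquad\text{whenever }\ip u{Q+R}\le1/4.
\end{equation}
In Case 1, let $\psi(Q)$ be the indicator of $\mathcal E(Q)$. The term $a_T$ in $\xi$ makes the winning bids strict, and~\eqref{eq:psi} holds because $8^{-N}\le8^{-n}\le1/(32n)$.

In Case 2, let $\psi$ measure the margin by which the agent wins:
\[\psi(Q)=\min\{1,\Lambda\,m(Q)\},\qquad m(Q)=\min_{X\subseteq T:\ v(T\setminus X)<t}\ \sum_{e\in X}a_e(\xi_e-Q_e)_+.\]
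If $m(Q)>0$, the set $X=\{e\in T:\xi_e\le Q_e\}$ does not take part in this minimum, so its complement in $T$ is worth at least $t$. On $\mathcal E(Q)$, there is a set $W\in\mathcal U$ on which $\xi_e-Q_e\ge a_e$. Every $X$ in the minimum has $\|a_{X\cap W}\|^2>1/\Lambda$ by the definition of $\mathcal U$, so $\psi(Q)=1$. Finally, $\psi(Q)-\psi(Q+R)$ is always at most $\Lambda\ip{a_T}R$, and it is zero on $\mathcal E(Q+R)$. That event fails with probability at most $8^{-N}\le1/\Lambda$, which gives~\eqref{eq:psi}.

In both cases, let $\theta(Q)=(1-4\ip uQ)_+$ and $\phi=\theta\psi$. Then $\phi$ is non-increasing, $\phi(0)=1$, and (G1) holds. Moreover,
\[\phi(Q)-\phi(Q+R)\le4\ip uR+\theta(Q+R)\big(\psi(Q)-\psi(Q+R)\big).\]
Either $\theta(Q+R)=0$ or~\eqref{eq:psi} applies. Since $z\ge a_T+4u$, this proves (G3).
\end{proof}

\section{Discussion and Open Questions}

The linear gain from manipulating Round-Robin is not inherent in constrained fair division. It disappears when an agent faces prices that they cannot move, or can move only slightly. Three questions remain.

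\smallskip\noindent\emph{Removing the iterated logarithm.} The market of Section~\ref{sec:market} loses only constants for every subadditive valuation. A constant-factor version of Theorem~\ref{thm:round} would therefore make all bounds in Theorem~\ref{thm:main} constant. The arguments of~\cite{FF,NPS26} use a global count of the unsatisfied agents, and we do not see how to adapt them to agents who face different levels of competition.

\smallskip\noindent\emph{Exactly $n$ parts.} Corollary~\ref{cor:mms} gives all but the last $\gamma n$ agents an $\Omega(\gamma/\rho_i)$ fraction of their usual maximin share. We do not know whether a deterministic mechanism with constant incentive ratio can give a constant fraction to everyone, even for additive valuations.

\smallskip\noindent\emph{Computation.} Protocol 1 tolerates approximate choices, but Lemma~\ref{lem:demand} relies on exact ones. It would be interesting to obtain approximate EF1 with incentive ratio $O(p)$ in polynomial time for submodular agents with $p$-system constraints.

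\end{document}
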